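# The worst-case price of Gaussian efficiency for robust estimators in Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract:** M-estimators and M-quantiles give up some robustness in order to gain efficiency. We determine the worst-case rate of this exchange for the location of a Gaussian measure on a separable Banach space. Suppose that the covariance is known, and take any translation-equivariant, permutation-invariant estimator of at most linear growth. For every sample size and every $r>1$, we construct an estimator whose covariance in excess of that of the sample mean is at least $r$ times smaller, and whose maximal bias under any number of outliers is at most $\Lambda(r)$ times larger. Here $\Lambda(r)=\frac2\pi\log r+O(\log\log r)$ is the value of a moment problem on $[-1,1]$. A version for differentiable functionals does not require the covariance. In every space without finite cotype, such as $C[0,1]$, and for every $r$, no factor smaller than $\Lambda(r)$ works for all Gaussian measures. In $K$-convex spaces, which include Hilbert spaces, the worst-case factor for the gross-error sensitivity is only $2\sqrt{(\log r)/\pi}+O(1)$, and Huber's score is optimal up to a constant at every efficiency. These are exactly the spaces in which efficiency $1/2$ costs only a bounded multiple of the minimal sensitivity.

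**Keywords and phrases:** Efficiency, functional data, gross-error sensitivity, $K$-convexity, M-quantiles, robustness.

## 1. Introduction

For observations $x_1,\dots,x_n$ in a Hilbert space, an M-quantile of order $\alpha\in[0,1)$ in the unit direction $u$ minimizes

$$
\mu\mapsto\frac1n\sum_{i=1}^n\rho(\|x_i-\mu\|)\Big(1+\alpha\frac{\langle u,x_i-\mu\rangle}{\|x_i-\mu\|}\mathbb I[x_i\ne\mu]\Big),
$$

where $\rho$ is a convex loss ([4], [12]). Losses between $t$ and $t^2$, such as Huber's, are used to keep part of the robustness of the first and gain part of the efficiency of the second. Konen and Paindaveine [12] proved that the asymptotic breakdown point is $(1-\alpha)/2$ if $\rho$ grows linearly and zero otherwise. All Huber losses thus have the same breakdown point, whatever their efficiency. Breakdown analysis therefore leaves open the question that motivates M-quantiles: how much robustness must be given up for a given gain in efficiency? For functional data, one also needs to know whether the answer depends on the norm in which the effect of outliers is measured.

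On the real line, this is Hampel's problem of minimizing the variance under a bound on the influence function, and Huber's score solves it at the normal model [6]. Multivariate solutions are available for Euclidean norms and trace criteria; see [7, Chapter 4] and [20]. In the Euclidean norm, the sensitivity grows like the square root of the dimension ([8], [19]). Recent work treats a finite-sample sensitivity in that norm [10], and the trade-off between variance and sensitivity to small perturbations of the data [11]. We know of no earlier result on the rate of exchange between gross-error sensitivity and efficiency in a general norm.

We study this rate in the Gaussian location model on a separable Banach space $B$. In this model, a population M-quantile is the location parameter plus a fixed vector, so all M-quantiles lead to the same estimation problem. Our contribution has three parts.

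(a) One linear transformation divides the excess covariance of every estimator, in the sense of Definition 2.1, by at least $r$. It multiplies the whole bias curve by at most $\Lambda(r)\sim\frac2\pi\log r$. This holds for every sample size, dimension and norm when the covariance is known. For differentiable functionals, we give a variant that does not use the covariance.

(b) If $B$ has no finite cotype, then no method achieves a factor smaller than $\Lambda(r)$ for all Gaussian measures. This is an exact statement for every $r>1$.

(c) Raising an arbitrarily low efficiency to $1/2$ costs a bounded factor in sensitivity, uniformly over Gaussian measures, if and only if $B$ is $K$-convex. In that case Huber's score is optimal up to a constant. Starting from efficiency $1/v$, the worst-case cost is of order $\sqrt{\log v}$ in $L^1[0,1]$ and is asymptotic to $\frac2\pi\log v$ in $C[0,1]$.

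The starting observation is that Fisher consistency prescribes the first Wiener chaos of an influence function, while the higher chaoses make up its excess variance. This lets us borrow several ideas from Banach space theory. Signed measures with the moments we need, and with total variation of logarithmic order, are due to Méla [14], and Pisier [18] combined them with the Ornstein–Uhlenbeck semigroup. Our explicit measure comes from Boas's formula [1] and a conformal map that is standard in optimal recovery [15]. The construction in (b) is inspired by Bourgain's spaces with large $K$-convexity constant [3]. The sufficiency in (c) follows quickly from the definition of $K$-convexity, and the necessity uses Pisier's theorem [16]. The estimator in (a) adds noise and then extrapolates, as SIMEX [5] does for a different purpose.

Section 2 defines bias and efficiency and relates estimators to influence functions. Section 3 studies $\Lambda$. Sections 4, 5 and 6 prove (a), (b) and (c), respectively, and Section 7 gives final comments. An appendix contains one auxiliary proof.

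## 2. Bias, efficiency and influence functions

Throughout, $B\neq\{0\}$ is a real separable Banach space, $\gamma\ne\delta_0$ is a centered Gaussian measure on $B$, and $W,W_1,W_2,\dots$ are independent with law $\gamma$. The uncontaminated observations are $\theta+W_i$. For $f\in B^*$, write $\|f\|_2^2=\mathrm Ef(W)^2$, and put

$$
m_\gamma=\mathrm E\|W\|,\qquad \sigma_\gamma=\sup_{\|f\|\le1}\|f\|_2\le\sqrt{\pi/2}\,m_\gamma .
$$

The letters $c$ and $C$ denote positive absolute constants. Standard facts on Gaussian measures can be found in [2].

**Definition 2.1.** *An estimator is a Borel map $T:B^n\to B$ that is translation-equivariant and permutation-invariant, and for which $\|T(x)\|/(1+\max_i\|x_i\|)$ is bounded. Its bias under $\ell$ outliers is*

$$
b_T(\ell)=\sup_{y_1,\dots,y_\ell\in B}\big\|\mathrm ET(y_1,\dots,y_\ell,W_{\ell+1},\dots,W_n)-\mathrm ET(W_1,\dots,W_n)\big\|.
$$

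By equivariance, we always take $\theta=0$. The difference $T-\bar W$ between $T(W_1,\dots,W_n)$ and the sample mean is a function of the residuals, hence is independent of $\bar W$. Therefore

$$
\operatorname{Var}f(T)=\|f\|_2^2/n+\operatorname{Var}f(T-\bar W).
$$

The *excess variance* $\operatorname{exc}(T)$ is the smallest $v$ such that $n\operatorname{Var}f(T-\bar W)\le v\|f\|_2^2$ for all $f\in B^*$, and is infinite if there is no such $v$. Thus $1/(1+\operatorname{exc}(T))$ is the lowest efficiency with which $T$ estimates a linear functional of $\theta$.

**Definition 2.2.** *An influence function is a bounded Borel map $\psi:B\to B$ such that $\mathrm E\psi(W)=0$ and*

$$
\mathrm E[\psi(W)f(W)]=\mathrm E[Wf(W)]\qquad\text{for all }f\in B^*. \tag{2.1}
$$

*Its sensitivity is $\|\psi\|_\infty=\sup_x\|\psi(x)\|$. Its excess variance $\operatorname{exc}(\psi)\in[0,\infty]$ is the smallest $v$ such that $\mathrm Ef(\psi(W)-W)^2\le v\|f\|_2^2$ for all $f\in B^*$.*

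By (2.1), the last inequality is equivalent to $\mathrm Ef(\psi(W))^2\le(1+v)\|f\|_2^2$. The trade-off between robustness and efficiency is described by

$$
g_\gamma(v)=\inf\{\|\psi\|_\infty:\operatorname{exc}(\psi)\le v\},\qquad v\in(0,\infty].
$$

Lemmas 2.2 and 6.1 show that $0<g_\gamma(v)<\infty$. If $\operatorname{exc}(\psi)<\infty$, then $\psi(W)$ lies almost surely in the support of $\gamma$, which is a closed subspace. For finite $v$, the value $g_\gamma(v)$ can thus be computed within that subspace.

**Proposition 2.1.** *(i) For every $n$, an estimator with $\operatorname{exc}(T)\le v$ satisfies $nb_T(1)\ge g_\gamma(v)$. (ii) If $\gamma$ has finite-dimensional support, $v<\infty$ and $\lambda>g_\gamma(v)$, then for all large $n$ there is an estimator with $\operatorname{exc}(T)\le v$ and $nb_T(1)\le\lambda$.*

*Proof.* (i) We may assume that $b_T(1)<\infty$. Put $\psi(x)=n\{\mathrm ET(x,W_2,\dots,W_n)-\mathrm ET\}$. This map is centered, and $\|\psi\|_\infty=nb_T(1)$. Permutation invariance and the independence of $T-\bar W$ and $\bar W$ give

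$$
\mathrm E[\psi(W)f(W)]=n\mathrm E[Tf(\bar W)]=n\mathrm E[\bar Wf(\bar W)]=\mathrm E[Wf(W)].
$$

Since $n^{-1}\sum_if(\psi(W_i))$ is an orthogonal projection of $f(T-\mathrm ET)$, we also have $\operatorname{exc}(\psi)\le\operatorname{exc}(T)$. Part (ii) is proved in Appendix A. □

We measure the price of efficiency in $B$ by

$$
\Pi_B(r)=\sup_\gamma\ \sup_{0<v<\infty}\frac{g_\gamma(v/r)}{g_\gamma(v)},\qquad R_B(v)=\sup_\gamma\frac{g_\gamma(1)}{g_\gamma(v)} .
$$

The first quantity is the cost of dividing the excess variance by $r$. The second is the cost of raising the efficiency from $1/(1+v)$ to $1/2$.

For $s\in[-1,1]$ and a finite signed measure $\nu$ on $[-1,1]$ with total variation $\|\nu\|$, let

$$
U_sF(x)=\mathrm EF\big(sx+\sqrt{1-s^2}\,W\big),\qquad U_\nu F=\int U_sF\,d\nu(s),\qquad \nu_j=\int s^j\,d\nu(s).
$$

If a real function $F\in L^2(\gamma)$ has Wiener chaos expansion $\sum_{j\ge0}F_j$, then Mehler's formula gives

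$$
U_\nu F=\sum_{j\ge0}\nu_jF_j. \tag{2.2}
$$

**Lemma 2.1.** *If $\psi$ is an influence function, $\nu_1=1$ and $|\nu_j|\le\delta$ for all $j\ge2$, then $U_\nu\psi$ is an influence function with $\|U_\nu\psi\|_\infty\le\|\nu\|\,\|\psi\|_\infty$ and $\operatorname{exc}(U_\nu\psi)\le\delta^2\operatorname{exc}(\psi)$.*

*Proof.* Each $U_s$ is an averaging operator, which gives the first bound. Definition 2.2 says that the chaoses of orders zero and one of $f\circ\psi$ are $0$ and $f$. The other claims then follow from (2.2). □

The *$K$-convexity constant* $K(B)\in[1,\infty]$ is the best constant in

$$
\Big\|\sum_{i=1}^NZ_i\,\mathrm E[Z_iF]\Big\|_{L^2(B)}\le K(B)\|F\|_{L^2(B)},
$$

where $N$ and $F$ are arbitrary and the $Z_i$ are independent standard normal variables. The space is *$K$-convex* if $K(B)<\infty$. Hilbert spaces have $K(B)=1$, and $L^p$ is $K$-convex for $1<p<\infty$. We use three classical results.

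- **(F1)** If $B$ is not $K$-convex, then for every $N$ it contains $\ell_1^N$ with distortion at most two ([16], [17, Chapter 2]).
- **(F2)** $K(E)\le C\log(1+\dim E)$ for every finite-dimensional normed space $E$ ([17, Chapters 2–3]).
- **(F3)** If $B$ has no finite cotype, then it contains every $\ell_\infty^N$, hence every finite-dimensional normed space, with distortion arbitrarily close to one [13]. This applies to $c_0$ and $C[0,1]$.

For a standard normal $Z$ with density $\phi$ and for $u\ge0$, the identity $\mathrm E(|Z|-u)_+^2=2\int_0^\infty s^2\phi(u+s)\,ds$ yields

$$
e^{-(u+2)^2/2}\le\mathrm E(|Z|-u)_+^2\le e^{-u^2/2}. \tag{2.3}
$$

Put $\omega(v)=\sqrt{2\log(1/v)}$ for $v<1$ and $\omega(v)=0$ otherwise.

**Lemma 2.2.** *Let $\psi$ be an influence function with $\operatorname{exc}(\psi)\le v$. Then:*

*(i) $\|\psi\|_\infty\ge\sigma_\gamma\max\{\sqrt{\pi/2},\ \omega(v)-2\}$;*

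*(ii) $(\mathrm E\|W\|^2)^{1/2}\le K(B)\|\psi\|_\infty$;*

*(iii) $\mathrm E|f(\psi(W))|\ge\|f\|_2/\sqrt{8\log(4+4v)}$ for all $f\in B^*$.*

*Proof.* Take $f$ with $\|f\|\le1$ and $\|f\|_2>0$. Put $Y=f(\psi(W))/\|f\|_2$ and $Z=f(W)/\|f\|_2$, so that $\mathrm EYZ=1$ and $\mathrm E(Y-Z)^2\le v$.

With $u=\|\psi\|_\infty/\|f\|_2$, we have $|Y|\le u$. Hence $1\le u\mathrm E|Z|$ and $v\ge\mathrm E(|Z|-u)_+^2$. By (2.3), this gives (i).

For any $u>0$, the Cauchy–Schwarz inequality and (2.3) give

$$
1=\mathrm EYZ\le u\mathrm E|Y|+\{(1+v)e^{-u^2/2}\}^{1/2}.
$$

Taking $u^2=2\log(4+4v)$ gives (iii).

Finally, let $(Z_i)$ be an orthonormal basis of the first chaos. By (2.1), $\sum_iZ_i\mathrm E[Z_i\psi(W)]=\sum_iZ_i\mathrm E[Z_iW]$. This series converges to $W$ in $L^2(B)$, which gives (ii). □

## 3. A moment problem

Fix $r>1$. Call a signed measure $\nu$ on $[-1,1]$ *$r$-admissible* if it is odd, $\nu_1=1$, and $|\nu_j|\le r^{-1/2}$ for all $j\ge2$. Define

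$$
\Lambda(r)=\inf\{\|\nu\|:\nu\text{ is }r\text{-admissible}\}.
$$

Let $\mathcal Q$ be the set of odd real polynomials $p(s)=\sum_jp_js^j$ with $\sup_{[-1,1]}|p|\le1$, and write $[p]=\sum_{j\ge2}|p_j|$.

**Lemma 3.1.** *(i) $\Lambda(r)\le\frac4\pi(1+r^{-1/2})\operatorname{arsinh}\big(\frac4\pi(1+\sqrt r)\big)$.*

*(ii) The infimum defining $\Lambda(r)$ is attained, it can be approached by finitely supported measures, and*

$$
\Lambda(r)=\sup_{p\in\mathcal Q}\big(p_1-r^{-1/2}[p]\big). \tag{3.1}
$$

*(iii) For every large $A$, some $p\in\mathcal Q$ of degree at most $C\log^2A$ satisfies $[p]\le A$ and $p_1=\frac4\pi\log A+O(\log\log A)$.*

*Consequently, $\Lambda(r)=\frac2\pi\log r+O(\log\log r)$ as $r\to\infty$.*

*Proof.* (i) For $\lambda>0$ and $k\in\mathbb Z$, put

$$
y_k=\frac{(2k+1)\pi}{2\lambda},\qquad w_k=\frac{4\lambda(-1)^k}{\pi^2(2k+1)^2},
$$

so that $\sum_k|w_k|=\lambda$. Let $F$ be analytic and bounded by $M$ on the strip $|\operatorname{Im}y|\le b$. The function $F(y)/(y^2\cos\lambda y)$ has residue $F'(0)$ at zero and residue $-w_kF(y_k)$ at $y_k$. Integrate it around the rectangle $|\operatorname{Re}y|\le N\pi/\lambda$, $|\operatorname{Im}y|\le b$. We have $|\cos\lambda y|\ge1$ on the vertical sides and $|\cos\lambda y|\ge\sinh\lambda b$ on the horizontal ones. Letting $N\to\infty$ gives

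$$
\Big|F'(0)-\sum_kw_kF(y_k)\Big|\le\frac{M}{b\sinh\lambda b}. \tag{3.2}
$$

Since $|\tanh y|\le1$ for $|\operatorname{Im}y|\le\pi/4$, we may apply this to $F=\tanh^j$. The odd measure $\tilde\nu=\sum_kw_k\delta_{\tanh y_k}$ thus satisfies $|\tilde\nu_1-1|\le\eta$ and $|\tilde\nu_j|\le\eta$ for $j\ge2$, where $\eta=4/(\pi\sinh(\pi\lambda/4))$. Choose $\lambda$ so that $\eta=1/(1+\sqrt r)$. Then $\tilde\nu/\tilde\nu_1$ is $r$-admissible and has norm at most $\lambda(1+r^{-1/2})$, which is the stated bound.

(ii) Let $\lambda$ be the supremum in (3.1). For admissible $\nu$ and $p\in\mathcal Q$, we have $p_1-r^{-1/2}[p]\le\int p\,d\nu\le\|\nu\|$. Hence $\lambda\le\Lambda(r)$.

Fix an odd integer $J$. The vectors $(\nu_1,\nu_3,\dots,\nu_J)$ arising from odd measures with $\|\nu\|\le\lambda$ form a compact convex set. If it were disjoint from $\{1\}\times[-r^{-1/2},r^{-1/2}]^{(J-1)/2}$, strict separation would give an odd polynomial with $\lambda\sup_{[-1,1]}|p|<p_1-r^{-1/2}[p]$. This contradicts the definition of $\lambda$. The two sets therefore meet for every $J$, and weak-* compactness gives an admissible measure of norm at most $\lambda$.

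To obtain finite support, push this measure forward by $s\mapsto qs$, with $q<1$ close to one, and divide by $q$. The first moment stays equal to one, and the higher ones are at most $qr^{-1/2}$ in absolute value. The functions $s^j$ are Lipschitz on $[-q,q]$, uniformly in $j$. We may thus round symmetrically to a fine grid and renormalize the first moment.

(iii) Define $\lambda$ by $\lambda e^{\pi\lambda/4}=A$, so that $\lambda=\frac4\pi\log A+O(\log\log A)$. On the unit disc, $|\sin(\lambda\operatorname{artanh}z)|\le e^{\pi\lambda/4}$. The odd function

$$
s\mapsto\sin\big(\lambda\operatorname{artanh}((1-1/\lambda)s)\big)
$$

is bounded by one on $[-1,1]$ and has derivative $\lambda-1$ at zero. By Cauchy's estimate, its $j$th Taylor coefficient is at most $e^{\pi\lambda/4}(1-1/\lambda)^j$ in absolute value. These bounds sum to $A$, and those with $j>\lambda\log(\lambda A)$ sum to at most $1/\lambda$. Truncate the series at that degree and divide by $1+1/\lambda$.

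The last assertion follows from (i), and from (3.1) and (iii) with $A=\sqrt r$. □

## 4. Upper bound

Given an estimator $T$ and an $r$-admissible measure $\nu$, define

$$
T^\nu(x_1,\dots,x_n)=\int\mathrm E\,T\big(sx_1+\sqrt{1-s^2}\,W_1,\dots,sx_n+\sqrt{1-s^2}\,W_n\big)\,d\nu(s). \tag{4.1}
$$

This transformation uses $\gamma$, but not the norm of $B$.

**Theorem 4.1.** *Let $r>1$, and let $\nu$ be $r$-admissible with $\|\nu\|=\Lambda(r)$. For every $B$, $\gamma$, $n$ and every estimator $T$, the map $T^\nu$ is an unbiased estimator of $\theta$ with the following properties.*

*(i) $\operatorname{Var}f(T^\nu-\bar W)\le r^{-1}\operatorname{Var}f(T-\bar W)$ for all $f\in B^*$.*

*(ii) $b_{T^\nu}(\ell)\le\Lambda(r)\,b_T(\ell)$ for all $\ell$.*

*(iii) If $\ell<n$ and $\|T(x)\|/(1+\max_{i>\ell}\|x_i\|)$ is bounded on $B^n$, then the same holds for $T^\nu$. In particular, $\ell$ outliers cannot cause $T^\nu$ to break down.*

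*Proof.* Linear growth makes (4.1) well defined. Measurability, permutation invariance, linear growth and the bound in (iii) pass through the integral. Translating all observations by $h$ adds $\nu_1h=h$, so $T^\nu$ is an estimator. At uncontaminated data with $\theta=0$, the arguments of $T$ in (4.1) have joint law $\gamma^{\otimes n}$ for every $s$. Hence $\mathrm ET^\nu=\nu_0\mathrm ET=0$.

(i) Let $F=f(T-\bar W)$, viewed as a function on $(B^n,\gamma^{\otimes n})$. For $f'\in B^*$, permutation invariance and independence give

$$
\mathrm E[Ff'(W_i)]=\mathrm E[Ff'(\bar W)]=0.
$$

The first chaos of $F$ therefore vanishes. The transformation (4.1) fixes the sample mean, so $f(T^\nu-\bar W)=U_\nu F$, with $U_\nu$ acting on $B^n$. By (2.2),

$$
\operatorname{Var}U_\nu F=\sum_{j\ge2}\nu_j^2\,\mathrm EF_j^2\le r^{-1}\operatorname{Var}F.
$$

(ii) Replace the first $\ell$ observations by fixed points. For each $s$, the last $n-\ell$ arguments of $T$ in (4.1) still have law $\gamma^{\otimes(n-\ell)}$, and they are independent of the first $\ell$. Conditioning on the first $\ell$ shows that the expectation of the integrand lies within $b_T(\ell)$ of $\mathrm ET$. Integrate against $\nu$ and use $\nu_0=0$. □

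For example, Lemma 3.1(i) gives $\Lambda(100)<4.7$. The proof of Theorem 6.1 in [12] establishes the hypothesis of (iii), for $\ell<n(1-\alpha)/2$, for M-quantiles whose loss grows linearly. The lower bound on the breakdown point obtained there is therefore retained when (4.1) is applied to any Borel, equivariant and permutation-invariant selection of these M-quantiles.

When $\gamma$ is unknown, differences of observations can supply the noise. For a probability measure $P$ on $B$, let $P_s$ be the law of

$$
sX+\sqrt{(1-s^2)/2}\,(X'-X''),
$$

where $X,X',X''$ are independent with law $P$. For a $B$-valued functional $T$ and a finitely supported $\nu$, put $T_\nu(P)=\int T(P_s)\,d\nu(s)$. When $T$ is a median, this is a signed combination of functionals of Hodges–Lehmann type [9]. Write

$$
\beta_T(\varepsilon)=\sup\{\|T(P)-T(\gamma)\|:d_{\rm TV}(P,\gamma)\le\varepsilon\}.
$$

**Theorem 4.2.** *Let $\lambda>\Lambda(r)$, and let $\nu$ be $r$-admissible and finitely supported, with $\|\nu\|\le\lambda$. If $T$ is a translation-equivariant functional, then so is $T_\nu$. For every $\gamma$, we have $T_\nu(\gamma)=0$ and $\beta_{T_\nu}(\varepsilon)\le\lambda\beta_T(3\varepsilon)$. Suppose also that*

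$$
T(P)=T(\gamma)+\int\psi\,dP+o\big(d_{\rm TV}(P,\gamma)\big) \tag{4.2}
$$

*for a bounded Borel map $\psi$ with $\mathrm E\psi(W)=0$. Then $\psi$ is an influence function, and $T_\nu$ satisfies (4.2) with an influence function of sensitivity at most $\lambda\|\psi\|_\infty$ and excess variance at most $\operatorname{exc}(\psi)/r$.*

*Proof.* Translating $P$ by $h$ translates $P_s$ by $sh$. Also, $\gamma_s=\gamma$ and $d_{\rm TV}(P_s,\gamma)\le3d_{\rm TV}(P,\gamma)$. Since $\nu_0=0$ and $\nu_1=1$, the first assertions follow.

For $h=\mathrm E[Wf(W)]$, the Cameron–Martin formula shows that $W+th$ has density $1+tf+o(t)$ in $L^1(\gamma)$. Equivariance and (4.2) then give (2.1).

Now write $P=\gamma+D$ and expand $P^{\otimes3}$. Up to $O(\|D\|^2)$, the integral $\int\psi\,dP_s$ is the sum of three terms that are linear in $D$. The term in which $X$ is integrated against $D$ equals $\int U_s\psi\,dP$. In the other two, $X$ has the symmetric law $\gamma$. These two terms are thus even in $s$ and vanish against $\nu$. Hence $T_\nu$ satisfies (4.2) with $U_\nu\psi$, and Lemma 2.1 applies. □

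## 5. Lower bound

Lemma 2.1 gives $\Pi_B(r)\le\Lambda(r)$ and $R_B(v)\le\Lambda(v)$ in every space. We now show that these bounds cannot be improved in general, even by nonlinear constructions tailored to the norm.

**Theorem 5.1.** *If $B$ has no finite cotype, then $\Pi_B(r)=\Lambda(r)$ for every $r>1$, and $R_B(v)=\frac2\pi\log v+O(\log\log v)$ as $v\to\infty$.*

The proof builds a normed space around a polynomial from (3.1). Fix $p\in\mathcal Q$ with $p_1\ge0$ and degree at most $J$, where $J\ge2$. Fix also $t>0$, $\tau\ge1$ and an integer $N\ge J+2$. Let $E$ be the space of real arrays $x=(x_S)$ indexed by the sets $S\subset\{1,\dots,N\}$ with $1\le|S|\le J$, and let $\gamma$ be the standard Gaussian measure on $E$. Write $x_i$ for $x_{\{i\}}$, and $\operatorname{av}_j$ for the average over the sets of size $j$.

Let $\xi_i$ be $x_i$ clipped to $[-\tau,\tau]$, and put

$$
\zeta_i=\xi_i\,\mathbb I\Big[\sum_{k=1}^N\xi_k^2\le N\Big],\qquad\zeta_S=\prod_{i\in S}\zeta_i,\qquad\eta=\{\mathrm E(\zeta_1-x_1)^2\}^{1/2}.
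$$

Here and below, expectations refer to $x\sim\gamma$. Note that $\mathrm E\zeta_S^2\le1$. By (2.3), $1-\mathrm E\xi_1^2\ge e^{-(\tau+2)^2/2}$. Chebyshev's inequality and (2.3) therefore give

$$
\eta\le e^{-\tau^2/4}+2\tau e^{(\tau+2)^2/2}N^{-1/2}. \tag{5.1}
$$

We always choose $\tau$ and $N$ so that $\eta\le1/4$. Let $\kappa=\mathrm E[\zeta_1x_1]\in[1-\eta,1]$, and define $\psi:E\to E$ by

$$
\psi_i=\zeta_i/\kappa,\qquad\psi_S=t\zeta_S+\sqrt{\pi/2}\,\operatorname{sign}(x_S)\quad(|S|\ge2).
$$

Changing the sign of one coordinate at a time shows that $\psi$ is centered, has diagonal covariance, and satisfies $\mathrm E[\psi_Sx_{S'}]=\mathbb I[S=S']$. Its coordinate variances are at most $t^2+2$.

The range of $\psi$ is bounded and spans $E$. We may thus give $E$ the norm whose unit ball is the closed convex hull of $\{\pm\psi(x):x\in E\}$. For this norm,

$$
g_\gamma(t^2+1)\le\|\psi\|_\infty\le1. \tag{5.2}
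$$

**Lemma 5.1.** *Let $\psi'$ be any influence function on $(E,\gamma)$. Put $c_j=\operatorname{av}_j\mathrm E[\psi'_S\zeta_S]$ and $\Delta=[p]J^2\tau^{2J}/N$. Then*

$$
\Big(1+\Delta+\frac{2[p]}t\Big)\|\psi'\|_\infty\ \ge\ \kappa p_1c_1-\frac{[p]}t\max_{2\le j\le J}|c_j|. \tag{5.3}
$$

*If $\operatorname{exc}(\psi')\le v'$, then $c_1\ge1-\eta\sqrt{1+v'}$ and $|c_j|\le\sqrt{v'}$ for $j\ge2$.*

*Proof.* For $x\in E$, consider the linear functional

$$
L_x(y)=\kappa p_1\operatorname{av}_1\big(y_S\zeta_S(x)\big)+\frac1t\sum_{j=2}^Jp_j\operatorname{av}_j\big(y_S\zeta_S(x)\big).
$$

Given $x'\in E$, put $a_i=\zeta_i(x)\zeta_i(x')$. Then

$$
L_x(\psi(x'))=\sum_{j=1}^Jp_j\operatorname{av}_j\prod_{i\in S}a_i+\frac{\sqrt{\pi/2}}t\sum_{j=2}^Jp_j\operatorname{av}_j\big(\operatorname{sign}(x'_S)\zeta_S(x)\big). \tag{5.4}
$$

We have $|a_i|\le\tau^2$, and the mean $\bar a$ of the $a_i$ lies in $[-1,1]$ by the Cauchy–Schwarz inequality. Among $j$ independent uniform indices, a repetition occurs with probability at most $j^2/(2N)$. Hence

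$$
\Big|\operatorname{av}_j\prod_{i\in S}a_i-\bar a^{\,j}\Big|\le j^2\tau^{2j}/N,
$$

and the left side vanishes for $j=1$. The first sum in (5.4) is thus within $\Delta$ of $p(\bar a)\in[-1,1]$. By the definition of the unit ball,

$$
\|L_x\|\le1+\Delta+\frac2t\sum_{j\ge2}|p_j|\operatorname{av}_j|\zeta_S(x)|.
$$

Since $\mathrm E|\zeta_S|\le1$, the inequality $\mathrm EL_x(\psi'(x))\le\|\psi'\|_\infty\mathrm E\|L_x\|$ gives (5.3).

Finally, $\mathrm E[\psi'_i\zeta_i]=1+\mathrm E[\psi'_i(\zeta_i-x_i)]$, while $\mathrm E[\psi'_S\zeta_S]=\mathrm E[(\psi'_S-x_S)\zeta_S]$ for $|S|\ge2$. The Cauchy–Schwarz inequality gives the bounds on the $c_j$. □

*Proof of Theorem 5.1.* Fix $p$, $t$ and $v'<\infty$. Let first $N$ and then $\tau$ tend to infinity, so that $\Delta$ and $\eta$ tend to zero. By (F3), each space $E$ embeds in $B$ with distortion arbitrarily close to one. At finite excess variance, $g_\gamma$ is computed within the support of $\gamma$. Thus (5.2) and Lemma 5.1 give

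$$
\sup_\gamma\frac{g_\gamma(v')}{g_\gamma(t^2+1)}\ge\frac{p_1-[p]\sqrt{v'}/t}{1+2[p]/t},
$$

where the supremum is over the Gaussian measures on $B$.

Take $v'=(t^2+1)/r$ and let $t\to\infty$. This yields $\Pi_B(r)\ge p_1-r^{-1/2}[p]$, hence $\Pi_B(r)\ge\Lambda(r)$ by (3.1).

For $R_B(v)$, take $v'=1$ and $t^2=v-1$, and let $p$ be the polynomial of Lemma 3.1(iii) with $A=t/\log t$. □

Together with Proposition 2.1, this shows that the constant in Theorem 4.1 is the best possible.

**Corollary 5.1.** *Let $B$ have no finite cotype, and let $0<\lambda<\Lambda(r)$. There are $\gamma$, $n$ and an estimator $T$, with $\operatorname{exc}(T)$ and $b_T(1)$ finite, such that every estimator $T'$ with $\operatorname{exc}(T')\le\operatorname{exc}(T)/r$ satisfies $b_{T'}(1)>\lambda b_T(1)$.*

*Proof.* The preceding proof provides $v<\infty$ and a measure $\gamma$ with finite-dimensional support such that $g_\gamma(v/r)>\lambda g_\gamma(v)$. Obtain $T$ from Proposition 2.1(ii), and apply Proposition 2.1(i) to $T'$. □

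The logarithmic law persists when efficiency is measured only in the norm of the space. In finite dimension, let $G_\psi$ be a centered Gaussian vector with the covariance of $\psi(W)$. Call $\mathrm E\|G_\psi\|^2/\mathrm E\|W\|^2$ the *relative risk* of $\psi$.

**Theorem 5.2.** *Let $R^*(v)$ be the infimum of the numbers $\lambda$ with the following property: for every Gaussian measure on a finite-dimensional normed space and every influence function $\psi$ of relative risk at most $v$, there is an influence function $\psi'$ of relative risk at most two with $\|\psi'\|_\infty\le\lambda\|\psi\|_\infty$. Then $R^*(v)=\frac2\pi\log v+O(\log\log v)$ as $v\to\infty$.*

*Proof.* Recall that $\mathrm E\|G\|^2$ increases with the covariance of a centered Gaussian vector $G$. Take $\psi'=U_\nu\psi$, with $\nu$ optimal for $r=6v$. Then $G_{\psi'}$ has the law of $W+G$, where $G$ is an independent Gaussian vector whose covariance is at most that of $G_\psi/\sqrt{6v}$. The relative risk of $\psi'$ is thus at most $(1+6^{-1/2})^2<2$. Hence $R^*(v)\le\Lambda(6v)$.

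Conversely, put $t^2=v-2$ and $L=\log t$. Use the construction above with $\tau=L$, $N=\lceil e^{L^3}\rceil$, and the polynomial of Lemma 3.1(iii) for $A=t/L^6$. For large $t$,

$$
J\le CL^2,\qquad\Delta\le1/L,\qquad\eta\le1/t,\qquad\log\dim E\le CL^5.
$$

The function $\psi$ has sensitivity at most one and relative risk at most $v$. Lemma 2.2(ii) and (F2) give $\mathrm E\|W\|^2\le CL^{10}$.

Let $\psi'$ have relative risk at most two. Since $|y_i|\le\tau\|y\|/\kappa$ on $E$, we have $\mathrm E(\psi'_i)^2\le CL^{12}$. Hence $c_1\ge1-CL^6/t$.

For $j\ge2$, let $(G,(Z_S)_{|S|=j})$ be centered Gaussian with the joint covariance of $(\psi',(\zeta_S)_{|S|=j})$. Then $c_j=\mathrm E\operatorname{av}_j(G_SZ_S)$, and the $Z_S$ are independent with variances at most one. The random functional $y\mapsto\operatorname{av}_j(y_SZ_S)$ has norm at most

$$
t\max_{a\in\{-\tau,\tau\}^N}\Big|\operatorname{av}_j\Big(Z_S\prod_{i\in S}a_i\Big)\Big|+2\operatorname{av}_j|Z_S|,
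$$

because a multilinear function on a cube attains its extrema at vertices. The maximum is over $2^N$ Gaussian variables of variance at most $\tau^{2J}/\binom N2$. The displayed quantity thus has $L^2$ norm at most $Ct\tau^JN^{-1/2}+2\le C$. By the Cauchy–Schwarz inequality, $|c_j|\le CL^5$.

Substitution in (5.3) gives $\|\psi'\|_\infty\ge\frac4\pi L-O(\log L)$, as required. □

## 6. Spaces in which Huber's score is nearly optimal

For $k>0$, Huber's score is $w_k(x)x$, where $w_k(x)=\min(1,k/\|x\|)$. In a Hilbert space, it defines the Huber M-quantile of order zero.

**Lemma 6.1.** *For all $B$, $\gamma$ and $v>0$, there is an influence function $\psi$, equal on the support of $\gamma$ to a linear transform of a Huber score, such that*

$$
\operatorname{exc}(\psi)\le v,\qquad\|\psi\|_\infty\le\sigma_\gamma\omega(v)+7m_\gamma .
$$

*Proof.* Put $u=\omega(v)+4$, $k=m_\gamma+\sigma_\gamma u$, $w=w_k$ and $\delta=e^{-u^2/2}$. Gaussian concentration gives $\mathrm P(\|W\|\ge k)\le\delta$.

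Let $\mathcal H$ be the closure of $B^*$ in $L^2(\gamma)$, and put $\iota a=\mathrm E[a(W)W]$ for $a\in\mathcal H$. The map $\iota$ is injective, and its range is dense in the support $B_0$ of $\gamma$. Define a self-adjoint operator $M$ on $\mathcal H$ by $\langle Ma,b\rangle=\mathrm E[wab]$. For $\|a\|_2=1$, Hölder's inequality with exponent $q=u^2/2$ gives

$$
\mathrm E[(1-w)a^2]\le2q\,\delta^{1-1/q}=eu^2\delta=:\eta\le1/2.
$$

Hence $(1-\eta)I\preceq M\preceq I$.

Radial retraction onto a ball is 2-Lipschitz in any normed space. The map $F(x)=(1-w(x))x$ is therefore 3-Lipschitz, and it vanishes for $\|x\|\le k$. For $h=\iota a$, it follows that

$$
\|\mathrm EF(W+sh)-\mathrm EF(W)\|\le3|s|\,\|h\|\,\mathrm P(\|W\|\ge k-|s|\|h\|).
$$

By the Cameron–Martin formula, the derivative of $\mathrm EF(W+sh)$ at $s=0$ is $\mathrm E[F(W)a(W)]=\iota a-\iota Ma$. Thus $\iota a\mapsto\iota Ma$ extends to an operator $A$ on $B_0$ with $\|I-A\|\le3\delta$.

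Put $\psi(x)=w(x)A^{-1}x$ on $B_0$, and $\psi=0$ elsewhere. This map is odd, and $\mathrm E[\psi(W)f(W)]=A^{-1}\iota Mf=\iota f$, so it is an influence function. Since $\sigma_\gamma\le\sqrt{\pi/2}\,m_\gamma$ and $u\ge4$,

$$
\|\psi\|_\infty\le\frac{k}{1-3\delta}\le\sigma_\gamma\omega(v)+7m_\gamma .
$$

For $f\in B^*$, the functional $a=f\circ A^{-1}$ satisfies $\langle Ma,b\rangle=a(\iota Mb)=f(\iota b)=\langle f,b\rangle$ for all $b\in\mathcal H$. Hence $Ma=f$, and

$$
\mathrm Ef(\psi(W))^2=\mathrm E[w^2a^2]\le\langle Ma,a\rangle=\langle f,M^{-1}f\rangle\le\|f\|_2^2/(1-\eta).
$$

Therefore $\operatorname{exc}(\psi)\le2\eta\le6u^2e^{-u^2/2}\le e^{-\omega(v)^2/2}\le v$. □

**Theorem 6.1.** *The following statements are equivalent:*

*(a) $B$ is $K$-convex;*

*(b) there is $C_B<\infty$ such that $\sigma_\gamma\omega(v)+7m_\gamma\le C_B\,g_\gamma(v)$ for all $\gamma$ and all $v\in(0,\infty]$;*

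*(c) $R_B(\infty)<\infty$.*

*When they hold, one may take $C_B=3+7K(B)$. The Huber scores of Lemma 6.1 are then optimal up to this factor, and*

$$
\Big|\Pi_B(r)-2\sqrt{(\log r)/\pi}\Big|\le3+7K(B)\qquad\text{for all }r>1. \tag{6.1}
$$

*When they fail, $R_B(v)\ge c\sqrt{\log v}$ for $v\ge2$. For $B=L^1[0,1]$, we also have $R_B(v)\le C\sqrt{\log v}$ for $v\ge2$.*

*Proof.* Assume (a). Lemma 2.2 gives $\sigma_\gamma\omega(v)\le g_\gamma(v)+2\sigma_\gamma\le3g_\gamma(v)$ and $m_\gamma\le K(B)g_\gamma(v)$. This is (b) with the stated constant. Since $g_\gamma(1)\le7m_\gamma$ by Lemma 6.1, (b) implies (c).

Still under (a), use $\omega(v/r)\le\omega(v)+\sqrt{2\log r}$ together with Lemmas 6.1 and 2.2(i). We obtain

$$
g_\gamma(v/r)\le C_B\,g_\gamma(v)+\sigma_\gamma\sqrt{2\log r}\le\Big(C_B+2\sqrt{(\log r)/\pi}\Big)g_\gamma(v).
$$

For $\gamma$ supported on a line, the standardized sign function has sensitivity $\sigma_\gamma\sqrt{\pi/2}$ and excess variance $\pi/2-1<1$. On the other hand, $g_\gamma(1/r)\ge\sigma_\gamma(\sqrt{2\log r}-2)$. Hence $\Pi_B(r)\ge2\sqrt{(\log r)/\pi}-2$, which completes the proof of (6.1).

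Assume now that (a) fails. By (F1), it suffices to consider the standard Gaussian measure on $\ell_1^N$, with $N=\lfloor v\rfloor\ge2$. Let $i(x)$ be the first index maximizing $|x_i|$. Let $M_N=\mathrm E\max_i|x_i|$, which is at least $\max(1,c\sqrt{\log N})$, and put

$$
\psi(x)=\frac N{M_N}\operatorname{sign}(x_{i(x)})\,e_{i(x)}.
$$

By symmetry, $\psi$ is an influence function with covariance $(N/M_N^2)I$. Thus $g_\gamma(v)\le N/M_N$. Applying Lemma 2.2(iii) to each coordinate gives $g_\gamma(1)\ge N/5$. Hence $R_B(v)\ge c\sqrt{\log v}$, and (c) fails.

Finally, let $B=L^1[0,1]$ and $\operatorname{exc}(\psi)\le v$. Let $f_i$ be integration over the $i$th dyadic interval of a given generation. Lemma 2.2(iii) gives

$$
\|\psi\|_\infty\ge\sum_i\mathrm E|f_i(\psi(W))|\ge\frac{\mathrm E\sum_i|f_i(W)|}{\sqrt{8\log(4+4v)}}.
$$

The numerator increases to $m_\gamma$ as the partition is refined. Since $g_\gamma(1)\le7m_\gamma$, the last assertion follows. □

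In finite dimension, the price of efficiency $1/2$ is always finite, and we can determine its worst-case order.

**Corollary 6.1.** *For $d\ge2$, the supremum of $R_E(\infty)$ over all $d$-dimensional normed spaces $E$ lies between $c\log d$ and $C\log d$.*

*Proof.* The upper bound follows from Theorem 6.1 and (F2). For the lower bound, we thin out the construction of Section 5 at random, in the spirit of [3].

For large $\lambda$, let $p$ be half the Taylor polynomial of $\sin\lambda s$ of order $J=\lceil3\lambda\rceil$. Then $p\in\mathcal Q$, $p_1=\lambda/2$ and $[p]\le e^\lambda$. Take $t=e^\lambda$, $\tau=3$ and $N=\lceil e^\lambda J^2\tau^{2J}\rceil$. Then $\Delta\le1$, and $\eta\le1/4$ by (5.1).

Keep all singletons. For each $j\ge2$, keep $N'=\lceil4N\tau^{4J}e^{2\lambda}\rceil$ sets of size $j$, sampled without replacement, or all of them if there are fewer. Fix $a\in\{-\tau^2,\tau^2\}^N$. By Hoeffding's inequality, the probability that sampling changes $\operatorname{av}_j\prod_{i\in S}a_i$ by more than $e^{-\lambda}$ is at most $2e^{-2N}$. Some sample is therefore accurate at all $2^N$ vertices, and hence on the whole cube by multilinearity.

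With these index sets, (5.2) and Lemma 5.1 hold with $\Delta$ replaced by $\Delta+1$. They give $g_\gamma(\infty)\le1$ and $g_\gamma(1)\ge c\lambda$, in a space of dimension at most $N+JN'\le e^{C\lambda}$. For large $d$, take $\lambda=(\log d)/C$ and embed this space isometrically in one of dimension $d$. For the remaining $d$, use $R_E(\infty)\ge1$. □

## 7. Final comments

At Gaussian models in Hilbert spaces, Theorem 6.1 justifies the use of Huber's loss for location. Uniformly in the dimension, the covariance and the required efficiency, no influence function improves on the sensitivity of a suitably tuned Huber score by more than a factor of ten. In $L^1[0,1]$ and $C[0,1]$, by contrast, even efficiency $1/2$ can be incompatible with near-minimal sensitivity. Theorem 4.1 limits this conflict to a logarithmic factor in every norm.

The lower bounds are worst cases over $\gamma$, and the measures that attain them in $C[0,1]$ are constructed for the purpose. For a given process, Lemmas 2.2 and 6.1 yield $g_\gamma(1)/g_\gamma(\infty)\le7m_\gamma/\sigma_\gamma$, which may be far smaller.

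Two questions remain open. First, for spaces that have finite cotype but are not $K$-convex, we know in general only that $R_B(v)$ lies between the orders $\sqrt{\log v}$ and $\log v$. Second, when the covariance is unknown, an M-quantile of positive order depends on both the location and the covariance. Theorem 4.2 handles the location, but we have not determined the price of estimating the whole M-quantile efficiently in that larger model.

## Appendix A: Proof of Proposition 2.1(ii)

Let $F$ be the support of $\gamma$, and assume first that $B=F$. Choose an influence function with excess variance at most $v$ and sensitivity less than $\lambda$. Apply Lemma 2.1 with $\nu=s^{-1}\delta_s$, where $s<1$ is close to one. The resulting influence function $\psi$ has bounded derivatives of all orders, and it satisfies $\|\psi\|_\infty<\lambda$ and $\operatorname{exc}(\psi)<v$. Gaussian integration by parts turns (2.1) into $\mathrm E\,D\psi(W)=I$.

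Let $\tilde\theta$ be the coordinatewise 25% trimmed mean in a basis of $F$, and put

$$
T(x)=\tilde\theta+\frac1n\sum_{i=1}^n\psi(x_i-\tilde\theta).
$$

This is an estimator. The implied constants below may depend on $F$, $\gamma$ and $\psi$.

The map $\tilde\theta$ is odd and has Euclidean Lipschitz constant $O(n^{-1/2})$. At uncontaminated data, it is thus $O(n^{-1/2})$ in $L^4$. Replacing $W_1$ by any point $y$ changes it to some $\tilde\theta_y$. By interlacing of the order statistics, $\|\tilde\theta_y-\tilde\theta\|=O(\max_i\|W_i\|/n)$, uniformly in $y$.

Let $\Phi(\mu)=\mu+n^{-1}\sum_{i\ge2}\psi(W_i-\mu)$. Then $\|D\Phi(\mu)\|\le\|D\Phi(0)\|+O(\|\mu\|)$, and $D\Phi(0)=O(n^{-1/2})$ in $L^4$. The mean value theorem gives

$$
T(W_1,\dots,W_n)=\frac1n\sum_i\psi(W_i)+O_{L^2}(n^{-1})
$$

and, uniformly in $y$,

$$
T(y,W_2,\dots,W_n)-T(W_1,\dots,W_n)=\frac{\psi(y-\tilde\theta_y)-\psi(W_1)}n+O_{L^1}\big(n^{-3/2}\sqrt{\log n}\big).
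$$

Since $\gamma$ is nondegenerate on $F$, the first expansion gives $\operatorname{exc}(T)\le v$ for large $n$. The second gives $nb_T(1)\le\|\psi\|_\infty+o(1)\le\lambda$.

For general $B$, take a bounded projection $Q$ onto $F$ and apply the estimator above to the points $Qx_i$. Add the value taken by a strict majority of the points $(I-Q)x_i$, or their mean if there is no such value. The result is an estimator on $B^n$. For $n\ge3$, the added term vanishes almost surely when at most one observation is replaced, so both bounds are unchanged. □
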